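# On the Sharp Decay Margin of the Comparison System for Orbital Stabilization of Periodic Motions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sætre and Shiriaev proposed to stabilize a periodic motion of a control-affine system with a gain designed for an unconstrained linear comparison system. For the orthogonal projection onto the orbit, they proved that this succeeds if $\lambda_M<-C\alpha$. Here $\lambda_M$ is the largest characteristic exponent of the closed-loop comparison system, $C$ is the constant in an exponential bound on its transition matrix, and $\alpha$ bounds the Jacobian of the drift along the orbit. We show that no gain satisfies this condition. We then prove, for an arbitrary projection operator, that $\lambda_M<-\frac23C\bar\kappa$ implies exponential orbital stability, and we exhibit gains satisfying it. The number $\bar\kappa$ measures the turning of the transverse sections, and $\bar\kappa\le\alpha$ for the orthogonal projection. The factor $2/3$ is optimal in every dimension $n\ge4$ when, as in the earlier result, the rate in the exponential bound may vary with time. The proof rests on a sharp Grönwall inequality for areas under rank-one perturbations. For the orthogonal projection, we also characterize when the comparison system is stabilizable.

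*Keywords:* Orbital stabilization, excessive transverse coordinates, comparison system, Grönwall inequality.

## 1. INTRODUCTION

This paper concerns static feedback which makes a given periodic orbit of

$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$

exponentially stable. The deviation from the orbit is conveniently measured by the difference $z_\perp$ between the state and its projection onto the orbit. These $n$ coordinates are *excessive*, so their linearized dynamics come with an algebraic constraint. Sætre and Shiriaev [1] suggested designing the gain for an unconstrained *comparison system* instead. Their justification is the following statement, whose terms are defined in Sec. 2.

**Theorem 1** ([1, Proposition 3]). *Let the projection be orthogonal, and let $\|Df\|\le\alpha$ on the orbit. Suppose that under the gain $K$ the comparison system has largest characteristic exponent $\lambda_M$ and satisfies the bound (5) below with constant $C$. If $\lambda_M<-C\alpha$, then $u=Kz_\perp$ makes the motion asymptotically orbitally stable.*

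This raises the question of how much decay the comparison system really needs. The question matters because the decay demanded by Theorem 1 turns out never to be available (see Proposition 1).

Our main contribution is to show that two thirds of it is enough (see Theorem 2 in Sec. 3.2). The result holds for every projection operator, and it replaces $\alpha$ by a geometric quantity which is at most $\alpha$ in the orthogonal case. We also show that, for $n\ge4$ and the class of bounds (5), no smaller factor will do (see Theorem 4 in Sec. 3.3).

Two complements are given in Sec. 4. First, $\lambda_M<0$ alone suffices if the projection operator may be changed after the gain is chosen. Second, for the orthogonal projection, we determine exactly when the comparison system is stabilizable, a question left open in [1]. Sec. 5 gives gains which meet the new condition. The proofs are collected in the Appendix.

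## 2. Preliminaries and key idea

Let $f$ be $\mathcal C^1$ and $g$ locally Lipschitz. Let $x_*$ be a nonconstant solution of (1) for $u\equiv0$, with minimal period $T$ and orbit $\eta_*$. We parameterize the orbit by $s\in\mathcal S:=\mathbb R/T\mathbb Z$. Other regular $\mathcal C^2$-parameterizations, as allowed in [1], lead to the same feedbacks and the same linear systems.

**Definition 1** ([1]). A *projection operator* is a $\mathcal C^2$-map $p$ from a neighbourhood of $\eta_*$ to $\mathcal S$ such that $p(x_*(s))=s$. It is *orthogonal* if $x_*(p(x))$ is the point of $\eta_*$ closest to $x$.

Given a Lipschitz gain $K:\mathcal S\to\mathbb R^{m\times n}$, we study the feedback

$$u=K(p(x))\,z_\perp,\qquad z_\perp:=x-x_*(p(x)). \tag{2}$$

Along the orbit, put $A:=Df(x_*)$, $B:=g(x_*)$ and $\Gamma:=Dp(x_*)$, so that $\Gamma x_*'=1$. Define

$$q:=\Gamma^{\mathsf T}/\|\Gamma\|,\qquad b:=\|\Gamma\|\,x_*',\qquad \Omega:=I-x_*'\Gamma=I-bq^{\mathsf T}.$$

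Thus $q$ is the unit normal of the section $\{p=s\}$, and we have $q^{\mathsf T}b=1$ and $q^{\mathsf T}\Omega=0$. The *linearized transverse dynamics* of [1, Corollary 2] can be written as

$$\dot z=(\Omega A-bq'^{\mathsf T})z+\Omega Bu,\qquad q^{\mathsf T}z=0, \tag{3}$$

and the *comparison system* is

$$\dot w=\Omega Aw+\Omega Bv,\qquad w\in\mathbb R^n. \tag{4}$$

Let $\lambda_\perp$ be the largest characteristic exponent of (3) with $u=Kz$. Put $F:=\Omega(A+BK)$, and let $W(t,\tau)$ and $\lambda_M$ be the transition matrix and largest characteristic exponent of $\dot w=Fw$. As in [1], we consider a constant $C$ and a locally integrable function $\zeta$ such that

$$\|W(t,\tau)\|\le C\exp\Big(\int_\tau^t\zeta\Big)\quad(t\ge\tau\ge0),\qquad \lim_{t\to\infty}\frac1t\int_0^t\zeta=\lambda_M. \tag{5}$$

The geometry will enter only through

$$\kappa:=\|b\|\,\|q'\|,\qquad \bar\kappa:=\frac1T\int_0^T\kappa .$$

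For the orthogonal projection, $b=q=x_*'/\|x_*'\|$, and $x_*''=Ax_*'$ gives $q'=\Omega Aq$. In that case $\bar\kappa$ is the total curvature of the orbit divided by $T$, and $\bar\kappa\le\alpha$ whenever $\|A\|\le\alpha$.

The two systems (3) and (4) are linked by a rank-one perturbation of $F$:

$$\dot y=Gy,\qquad G:=F-bq'^{\mathsf T},\qquad y\in\mathbb R^n. \tag{6}$$

**Lemma 1.** *(a) The quantity $q^{\mathsf T}y$ is constant along solutions of (6). The solutions with $q^{\mathsf T}y=0$ are those of (3) with $u=Kz$. The multipliers of (6) are the $n-1$ multipliers of that system together with $1$.*

*(b) If $\lambda_\perp<0$, then (2) makes $\eta_*$ locally exponentially stable. This remains true if a locally Lipschitz term of order $o(\|z_\perp\|)$ is added to the feedback.*

This is essentially known (see [1, 4]). A proof under the present assumptions is given in Appendix A.1.

Theorem 1 comes from estimating the *length* of a perturbed solution. Our key idea is to estimate the *area* spanned by a transverse solution $z$ and a solution $y$ of (6) with $q^{\mathsf T}y=1$. This area is at least $\|z\|$, and it gains twice the decay rate of the comparison system. We will show that the perturbation costs only $4/3$ times as much for areas as the Grönwall bound for lengths.

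**Notation.** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $e_1,e_2,\dots$ is the standard basis. The area of the parallelogram spanned by $y_1,y_2$ is $\|y_1\wedge y_2\|$. A prime denotes the derivative of a function on $\mathcal S$. In linear systems, such functions are evaluated at $s=t$.

## 3. The decay margin of the comparison system

### 3.1. A limit on the attainable decay

The conserved quantity in Lemma 1 restricts how fast the comparison system can decay.

**Proposition 1.** *For every projection operator and every gain, (5) implies $\lambda_M\ge-C\bar\kappa$. In particular, the hypothesis of Theorem 1 is never satisfied.*

The proof is given in Appendix A.2. A condition of the form $\lambda_M<-\gamma C\bar\kappa$ therefore has content only if $\gamma<1$.

### 3.2. The two-thirds condition

We can now state our main result.

**Theorem 2.** *Let $p$ be any projection operator, and let $K$ be a Lipschitz gain for which (5) holds. Then every solution of (3) with $u=Kz$ satisfies*

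$$\|z(t)\|\le C^2\exp\Big(\int_\tau^t\big(2\zeta+\tfrac43C\kappa\big)\Big)\|z(\tau)\|,\qquad t\ge\tau\ge0. \tag{7}$$

*Consequently $\lambda_\perp\le2\lambda_M+\frac43C\bar\kappa$, and the feedback (2) makes $\eta_*$ locally exponentially stable whenever*

$$\lambda_M<-\tfrac23\,C\bar\kappa. \tag{8}$$

*In the setting of Theorem 1, it therefore suffices that $\lambda_M<-\frac23C\alpha$.*

The proof is given in Appendix A.4.

**Remark 1.** The theorem also covers every valid set of transverse coordinates $y_\perp(s,x)$ in the sense of [1], whether minimal or excessive. Such a function is $\mathcal C^2$ and vanishes at $(s,x_*(s))$. Hence $y_\perp(p(x),x)=\Pi z_\perp+O(\|z_\perp\|^2)$, where $\Pi(s)=\frac{\partial y_\perp}{\partial x}(s,x_*(s))$. By Lemma 1(b), the feedback $u=K_y(p(x))y_\perp$ with Lipschitz $K_y$ is stabilizing if $K=K_y\Pi$ satisfies (5) and (8).

Theorem 2 is derived from the following inequality, which requires no periodicity.

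**Theorem 3** (Grönwall inequality for areas). *Let $F(t)\in\mathbb R^{n\times n}$ and $b(t),c(t)\in\mathbb R^n$ be arbitrary continuous functions on $[0,\infty)$. Suppose the transition matrix of $F$ satisfies the inequality in (5). Then any two solutions of $\dot y=(F+bc^{\mathsf T})y$ satisfy, for $t\ge\tau\ge0$,*

$$\|y_1(t)\wedge y_2(t)\|\le C^2\exp\Big(\int_\tau^t\big(2\zeta+\tfrac43C\|b\|\|c\|\big)\Big)\|y_1(\tau)\wedge y_2(\tau)\|. \tag{9}$$

The proof is given in Appendix A.3.

The usual Grönwall lemma, applied to each solution separately, gives a rate with $2C$ in place of $\frac43C$. This leads back to the unattainable condition $\lambda_M<-C\bar\kappa$. Applied to the equation for $y_1\wedge y_2$, it gives $C^2$, which is not linear in $C$.

Other work on excessive coordinates [2, 3] certifies stability through projected Riccati or Lyapunov equations for the constrained system (3). We know of no earlier improvement of the margin in Theorem 1. The link between area contraction and orbital stability is classical (see [5], and [6] for a recent treatment). Riccati-type and small-gain conditions for area contraction of feedback systems are given in [7, 8], under hypotheses different from (5).

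The number $4/3$ is also the largest projection constant of a two-dimensional real normed space. This was conjectured by Grünbaum [9] and proved by Chalmers and Lewicki [10]; see [11] for a short proof. We do not use that theorem, but we borrow three ideas from its literature:

- majorizing $|r|$ by an even quartic polynomial [12];
- choosing coordinates by minimizing over volume-preserving maps, as in Lewis's position [13];
- using the sign matrix of the regular hexagon as an extremal example.

The additional difficulty here is that the relevant planar norm evolves in time. We control it with the functional (A.4), whose growth can be bounded at every instant.

### 3.3. Optimality of the factor

Consider the system

$$\dot x=Jx+u,\qquad Jx:=(-x_2,x_1,0,\dots,0)^{\mathsf T},\qquad x_*(t)=(\cos t,\sin t,0,\dots,0)^{\mathsf T}, \tag{10}$$

with the orthogonal projection. Here $\bar\kappa=1$, and we may take $\alpha=1$.

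The matrix $U:=[q,q',e_3,\dots,e_n]$ is orthogonal and satisfies $U'=JU$. In the coordinates $w=U\xi$, the comparison system becomes

$$\dot\xi=e_1e_2^{\mathsf T}\xi+(I-e_1e_1^{\mathsf T})U^{\mathsf T}v.$$

Let $\hat F$ be any smooth $2\pi$-periodic matrix with first row $e_2^{\mathsf T}$. For the gain $K=U\hat FU^{\mathsf T}$, the closed-loop comparison system and the system (6) are then, respectively,

$$\dot\xi=\hat F\xi\qquad\text{and}\qquad\dot\xi=(\hat F-e_1e_2^{\mathsf T})\xi. \tag{11}$$

**Theorem 4.** *Let $n\ge4$ and $0<\gamma<2/3$. For the system (10) there are a smooth gain $K$, a constant $C$ and a smooth periodic function $\zeta$ satisfying (5) such that*

$$\lambda_M<-\gamma C\bar\kappa=-\gamma C\alpha\qquad\text{and}\qquad\lambda_\perp>0.$$

*In particular, $\eta_*$ is unstable under (2).*

The proof is given in Appendix A.5. It follows that neither the factor $2/3$ in (8) nor the factor $4/3$ in (9) can be reduced.

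Some restriction on $n$ is necessary. For $n=2$ and the orthogonal projection, $\operatorname{tr}G=\operatorname{tr}F$, so Liouville's formula gives $\lambda_\perp\le2\lambda_M$ and no margin is needed.

## 4. Stabilization without a decay margin

### 4.1. Changing the projection operator

By Theorem 4, a gain may stabilize the comparison system and yet destabilize the orbit. This can always be repaired without changing the gain.

**Proposition 2.** *Let $p$ be a projection operator and $K$ a Lipschitz gain with $\lambda_M<0$. For every $\lambda\in(\lambda_M,0)$ there is a projection operator $\hat p$ such that*

$$u=K(\hat p(x))\big(x-x_*(\hat p(x))\big)$$

*makes $\eta_*$ locally exponentially stable, with all transverse exponents smaller than $\lambda$.*

The proof, in Appendix A.6, projects in a Lyapunov metric of the comparison system. This device is due to Hauser and Hindman [14], who used it to turn tracking controllers into orbital ones; see also [3, Proposition 4].

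### 4.2. Stabilizability of the comparison system

It remains to ask when a gain with $\lambda_M<0$ exists. We call (3) or (4) *stabilizable* if some Lipschitz periodic gain makes all its characteristic exponents negative.

**Proposition 3.** *Let $p$ be orthogonal. Then (4) is stabilizable if and only if both of the following hold:*

1. *the system (3) is stabilizable;*
2. *for some $u\in L^2(0,T)$, the system (3) has a solution with $z(T)=z(0)$ and $\int_0^Tq'^{\mathsf T}z\,dt\ne0$.*

The proof is given in Appendix A.7.

The number $-\int_0^Tq'^{\mathsf T}z=\int_0^Tq^{\mathsf T}\dot z$ is the derivative at $\varepsilon=0$ of the length of the closed curve $x_*+\varepsilon z$. The second condition thus says that the input can change the length of the orbit to first order. It does not follow from the first condition, as an exponentially stable cycle with $g\equiv0$ shows.

## 5. Illustrative examples

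We first show that (8) can be met. For $0<\lambda<\mu$, take (10) with $n=2$ and

$$\hat F=\begin{bmatrix}0&1\\-\lambda\mu&-\lambda-\mu\end{bmatrix}. \tag{12}$$

Then $\lambda_M=-\lambda$, and

$$e^{\lambda t}e^{\hat Ft}=\big(1-e^{-(\mu-\lambda)t}\big)P+e^{-(\mu-\lambda)t}I,\qquad P:=\frac1{\mu-\lambda}\begin{bmatrix}1\\-\lambda\end{bmatrix}\begin{bmatrix}\mu&1\end{bmatrix}.$$

Hence (5) holds with $\zeta\equiv-\lambda$ and

$$C=C_{\lambda\mu}:=\|P\|=\frac{\sqrt{(1+\lambda^2)(1+\mu^2)}}{\mu-\lambda}.$$

For $\lambda=2$ and $\mu=10$ we get $C=\sqrt{505}/8<3$, so (8) holds. For $\mu=\lambda^2\to\infty$ we get $\lambda/C\to1$, so the constant in Proposition 1 is optimal as well. Appending the diagonal block $-\lambda I_{n-2}$ extends both conclusions to every $n\ge2$.

Next, consider the single-input system from [16] which serves as the example in [1]:

$$\dot x_1=x_2+x_1x_3+x_1u,\qquad \dot x_2=-x_1+x_2x_3+x_2u,\qquad \dot x_3=u.$$

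Take $x_*=(a\sin t,a\cos t,0)^{\mathsf T}$ with $a>0$, and the orthogonal projection. Here $\bar\kappa=1$, whereas $\alpha\ge a$. In the frame $[q,q',e_3]$, the comparison system reads

$$\dot\xi_1=\xi_2,\qquad\dot\xi_2=-a(\xi_3+v),\qquad\dot\xi_3=v.$$

Choose $v=-\xi_3+(\lambda\mu\xi_1+(\lambda+\mu)\xi_2)/a$ with $\lambda=0.95$ and $\mu=100$. Then $(\xi_1,\xi_2)$ is governed by (12), while $\xi_3$ decays at rate $1$ and is forced by $(\xi_1,\xi_2)$ with a gain of order $1/a$. Thus $\lambda_M=-0.95$, and (5) holds with $\zeta\equiv\lambda_M$ and $C=C_{\lambda\mu}+O(1/a)$.

Since $C_{\lambda\mu}<1.4$ and $\frac23\cdot1.4<0.95$, condition (8) holds for all large $a$. This example uses both improvements: the factor $2/3$, and the replacement of $\alpha$ by $\bar\kappa$.

## 6. Concluding remarks

Under the bound (5), the comparison system always has $\lambda_M\ge-C\bar\kappa$, and $\lambda_M<-\frac23C\bar\kappa$ guarantees exponential orbital stability. For $n\ge4$, no smaller universal factor gives this guarantee. The condition is not necessary for an individual gain. Our extremal examples are fully actuated and use a large $C$ and a time-varying $\zeta$. We have not determined the best factor for $n=3$, or the best factor when $\zeta$ is required to be constant.

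## References

[1] C. F. Sætre, A. Shiriaev. On excessive transverse coordinates for orbital stabilization of periodic motions. arXiv:1911.06232.

[2] C. F. Sætre, A. Shiriaev, S. Pchelkin, A. Chemori. Excessive transverse coordinates for orbital stabilization of (underactuated) mechanical systems. European Control Conference, 2020. arXiv:1910.00537.

[3] C. F. Sætre, A. Shiriaev. Orbital stabilization of point-to-point maneuvers in underactuated mechanical systems. arXiv:2102.04966.

[4] J. Hauser, C. C. Chung. Converse Lyapunov functions for exponentially stable periodic orbits. *Systems Control Lett.* 23 (1994).

[5] J. S. Muldowney. Compound matrices and ordinary differential equations. *Rocky Mountain J. Math.* 20 (1990).

[6] A. Matveev, A. Pogromsky. Contraction theory: Hausdorff–Riemann measures as set-based Lyapunov functions. arXiv:2603.02797.

[7] R. Ofir, A. Ovseevich, M. Margaliot. Contraction and $k$-contraction in Lurie systems with applications to networked systems. arXiv:2212.13440.

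[8] D. Angeli, D. Martini, G. Innocenti, A. Tesi. A small-gain theorem for 2-contraction of nonlinear interconnected systems. arXiv:2305.03211.

[9] B. Grünbaum. Projection constants. *Trans. Amer. Math. Soc.* 95 (1960).

[10] B. L. Chalmers, G. Lewicki. A proof of the Grünbaum conjecture. *Studia Math.* 200 (2010).

[11] B. Deręgowska, B. Lewandowska. A simple proof of the Grünbaum conjecture. arXiv:2206.09454.

[12] H. König, N. Tomczak-Jaegermann. Norms of minimal projections. *J. Funct. Anal.* 119 (1994).

[13] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.* 63 (1978).

[14] J. Hauser, R. Hindman. Maneuver regulation from trajectory tracking: feedback linearizable systems. IFAC Symposium on Nonlinear Control Systems Design, 1995.

[15] S. Bittanti, P. Bolzern. Stabilizability and detectability of linear periodic systems. *Systems Control Lett.* 6 (1985).

[16] A. Banaszuk, J. Hauser. Feedback linearization of transverse dynamics for periodic orbits. *Systems Control Lett.* 26 (1995).

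## Appendix A

### A.1. Proof of Lemma 1

(a) Since $q^{\mathsf T}F=0$ and $q^{\mathsf T}b=1$, we have $q^{\mathsf T}G=-q'^{\mathsf T}$. Hence $q^{\mathsf T}y$ is constant. The monodromy matrix of (6) therefore preserves $q(0)^\perp$ and induces the identity on the quotient by this subspace. The remaining claims follow.

(b) Write $s=p(x)$ and $z=z_\perp$, and evaluate all coefficients at $s$. Uniformly in $s$,

$$\dot x=x_*'+(A+BK)z+o(\|z\|),\qquad Dp(x)=\Gamma+z^{\mathsf T}D^2p(x_*)+o(\|z\|).$$

As $\Gamma'=x_*'^{\mathsf T}D^2p(x_*)$, this gives $\dot s=1+\Gamma(A+BK)z+\Gamma'z+o(\|z\|)$. Therefore

$$\dot z=\dot x-x_*'\dot s=Fz-x_*'\Gamma'z+o(\|z\|).$$

The identity $p(x_*(s)+z)=s$ yields $q^{\mathsf T}z=O(\|z\|^2)$. We may thus write $\dot z=Hz+o(\|z\|)$ with $H:=G-qq^{\mathsf T}$.

Along $\dot y=Hy$ we have $\frac d{dt}(q^{\mathsf T}y)=-q^{\mathsf T}y$, and $H=G$ on $q^\perp$. So all characteristic exponents of $H$ are negative, and there is a periodic, positive definite $\mathcal C^1$-solution of $P'+H^{\mathsf T}P+PH=-I$. Since $\dot s=1+O(\|z\|)$, the nonlinear closed loop satisfies

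$$\tfrac d{dt}\big(z^{\mathsf T}P(s)z\big)=-\|z\|^2+o(\|z\|^2).$$

Finally, $z_\perp$ is Lipschitz, vanishes on $\eta_*$, and has norm at least $\operatorname{dist}(x,\eta_*)$. Its norm is therefore comparable to this distance near the orbit, and exponential stability follows. ∎

### A.2. Proof of Proposition 1

Let $y$ solve (6) with $y(0)=q(0)$. Lemma 1(a), variation of constants and Grönwall's lemma give

$$1=q^{\mathsf T}(t)y(t)\le\|y(t)\|\le C\exp\Big(\int_0^t(\zeta+C\kappa)\Big).$$

Take logarithms, divide by $t$ and let $t\to\infty$. This yields $\lambda_M+C\bar\kappa\ge0$. The last claim follows because $\bar\kappa\le\alpha$ in the setting of Theorem 1. ∎

### A.3. Proof of Theorem 3

We need an inequality for trigonometric moments. In this subsection, a bar denotes complex conjugation.

**Lemma 2.** *Let $\theta$ be a real random variable whose moments $m_j:=\mathbb E\,e^{2ij\theta}$ satisfy*

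$$m_1=\tfrac1{15}\bar m_2m_3-\tfrac19m_2\bar m_1. \tag{A.1}$$

*Then*

$$\mathbb E|\cos\theta|\cdot\big(1+\tfrac2{45}\operatorname{Re}m_2\big)\le\tfrac23\big(1+\tfrac2{45}|m_2|^2\big).$$

*Proof.* Since $|m_j|\le1$, (A.1) gives $|m_1|\le\frac1{15}|m_2|+\frac19|m_1|$. Hence $|m_1|\le\frac3{40}|m_2|$.

Put $r:=|\cos\theta|$ and $\psi:=\frac16(2r-1)^2(1-r)(2+r)\ge0$. Expanding gives $\psi=\frac16(2-9r+11r^2-4r^4)$, which is equivalent to

$$\tfrac32r=1+\tfrac7{12}\cos2\theta-\tfrac1{12}\cos4\theta-\psi. \tag{A.2}$$

The remainder $\psi$ controls the third moment. Indeed,

$$|e^{6i\theta}-1|^2=4(1-r^2)(4r^2-1)^2=24\psi\Big(4r^2+\frac{5r+1}{r+2}\Big)\le24\psi\,(4+2\cos2\theta),$$

where we used $(5r+1)/(r+2)\le2$. With $\Sigma:=\mathbb E\psi$, the Cauchy–Schwarz inequality yields

$$|m_3-1|^2\le24\Sigma\,(4+2|m_1|)\le24\cdot\tfrac{83}{20}\,\Sigma\le100\,\Sigma.$$

Now let $X_1:=\frac32\mathbb Er$ and $X_2:=1+\frac2{45}\operatorname{Re}m_2$, both nonnegative. Using (A.2), then (A.1), and then the bounds just obtained, we find

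$$\begin{aligned}
X_1+X_2-2&=\tfrac7{12}\operatorname{Re}m_1-\tfrac7{180}\operatorname{Re}m_2-\Sigma\\
&=\tfrac7{180}\operatorname{Re}\big(\bar m_2(m_3-1)\big)-\tfrac7{108}\operatorname{Re}(m_2\bar m_1)-\Sigma\\
&\le\tfrac7{18}|m_2|\sqrt\Sigma-\Sigma+\tfrac7{1440}|m_2|^2\\
&\le\big(\tfrac{49}{1296}+\tfrac7{1440}\big)|m_2|^2\le\tfrac1{23}|m_2|^2.
\end{aligned}$$

By the arithmetic–geometric mean inequality and $|m_2|\le1$,

$$X_1X_2\le\big(1+\tfrac1{46}|m_2|^2\big)^2\le1+\tfrac{93}{2116}|m_2|^2\le1+\tfrac2{45}|m_2|^2.\qquad∎$$

We now prove the theorem.

*Step 1: Reduction to the plane.* After a time shift, we may take $\tau=0$. The claim is trivial for dependent solutions and is unchanged by a change of basis in their span. We may therefore assume that $y_1(0),y_2(0)$ are orthonormal. For $t\ge0$, define

$$Y(t):=e^{-\int_0^t\zeta}\,[y_1(t),y_2(t)],\qquad \nu:=\|b\|\,Y^{\mathsf T}c\in\mathbb R^2,\qquad k:=C\|b\|\|c\|.$$

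Extend $\nu$ to $[-\pi,0)$ by $\nu(\sigma):=\frac12(\cos\sigma,\sin\sigma)^{\mathsf T}$. For $\xi\in\mathbb R^2$ and $t\ge0$, put

$$h_t(\xi):=\int_{-\pi}^t|\xi^{\mathsf T}\nu(\sigma)|\,d\sigma=\|\xi\|+\int_0^t|\xi^{\mathsf T}\nu(\sigma)|\,d\sigma.$$

Variation of constants and the bound on $W$ give

$$\|Y(t)\xi\|\le Ch_t(\xi),\qquad\text{and hence}\qquad|\xi^{\mathsf T}\nu(t)|\le k(t)h_t(\xi). \tag{A.3}$$

*Step 2: The functional.* Identify $\mathbb R^2$ with $\mathbb C$, and define the continuous functions $\varphi_j(re^{i\theta}):=re^{2ij\theta}$ for $r\ge0$. For $L\in SL_2(\mathbb R)$, let

$$M_j(L,t):=\int_{-\pi}^t\varphi_j(L\nu(\sigma))\,d\sigma,$$

and define

$$E(L,t):=M_0^2+\tfrac2{45}|M_2|^2,\qquad \Phi(t):=\min_{L\in SL_2(\mathbb R)}E(L,t). \tag{A.4}$$

For every unit vector $\xi$ we have $M_0\ge h_t(L^{\mathsf T}\xi)\ge\|L^{\mathsf T}\xi\|$. Hence $E\ge\|L\|^2$. Since $E$ is continuous, the minimum is attained, and on bounded time intervals the minimizers stay in a compact set. It follows that $\Phi$ is continuous and positive. Moreover, $\Phi(0)\le E(I,0)=\pi^2/4$.

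*Step 3: Stationarity.* Fix $t\ge0$ and a minimizer $L$. Multiplying $L$ on the left by a rotation does not change $E$. We may thus assume that $L\nu(t)=\varrho$ is real and nonnegative.

Draw $\sigma\in[-\pi,t]$ with probability density $|L\nu(\sigma)|/M_0$, and let $\theta:=\arg L\nu(\sigma)$. Its moments are $m_j=M_j/M_0$. We claim that they satisfy (A.1).

For small $\varepsilon\in\mathbb C$, the map $z\mapsto(z+\varepsilon\bar z)/\sqrt{1-|\varepsilon|^2}$ belongs to $SL_2(\mathbb R)$. Each $\varphi_j$ is multiplicative, and

$$\varphi_j(1+\upsilon)=1+(\tfrac12+j)\upsilon+(\tfrac12-j)\bar\upsilon+O(|\upsilon|^2).$$

Take $\upsilon=\varepsilon\bar z/z$. Then applying this map after $L$ changes $M_j$ by

$$(\tfrac12+j)\,\varepsilon M_{j-1}+(\tfrac12-j)\,\bar\varepsilon M_{j+1}+O(|\varepsilon|^2).$$

Since $M_{-1}=\bar M_1$, the first-order change of $E$ is

$$2\operatorname{Re}\Big(\bar\varepsilon\big[M_0M_1+\tfrac19M_2\bar M_1-\tfrac1{15}\bar M_2M_3\big]\Big).$$

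At a minimizer this vanishes for every $\varepsilon$, which proves (A.1).

*Step 4: Growth of $\Phi$.* Taking $\xi=L^{\mathsf T}e_1$ in (A.3) gives $\varrho\le k(t)M_0\,\mathbb E|\cos\theta|$. With $L$ held fixed, the right derivative of each $M_j$ at time $t$ is $\varphi_j(\varrho)=\varrho$. Lemma 2 therefore yields

$$\partial_t^+E(L,t)=2\varrho M_0\big(1+\tfrac2{45}\operatorname{Re}m_2\big)\le\tfrac43k(t)M_0^2\big(1+\tfrac2{45}|m_2|^2\big)=\tfrac43k(t)\Phi(t).$$

We have $\Phi\le E(L,\cdot)$, with equality at $t$. So the upper right Dini derivative of $\Phi$ is at most $\frac43k\Phi$ at every $t\ge0$. As $\Phi$ is continuous,

$$\Phi(t)\le\frac{\pi^2}4\exp\Big(\frac43\int_0^tk\Big).$$

*Step 5: Return to areas.* Let $\mathcal A(t)$ be the area spanned by the columns of $Y(t)$, and let $L$ be a minimizer at time $t$. For any orthonormal pair $\xi_1,\xi_2\in\mathbb R^2$, the relation $\det L=1$ and (A.3) give

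$$\mathcal A^{1/2}=\|YL^{\mathsf T}\xi_1\wedge YL^{\mathsf T}\xi_2\|^{1/2}\le\tfrac C2\big(h_t(L^{\mathsf T}\xi_1)+h_t(L^{\mathsf T}\xi_2)\big).$$

The mean of $h_t(L^{\mathsf T}\xi)$ over the unit circle is $\frac2\pi M_0$. Averaging over rotations of the pair, we obtain

$$\mathcal A(t)\le\frac{4C^2}{\pi^2}M_0^2\le\frac{4C^2}{\pi^2}\Phi(t)\le C^2\exp\Big(\frac43\int_0^tk\Big).$$

Since $\|y_1(t)\wedge y_2(t)\|=e^{2\int_0^t\zeta}\mathcal A(t)$, this is (9). ∎

### A.4. Proof of Theorem 2

Let $z$ solve (3) with $u=Kz$, and let $y$ solve (6) with $y(\tau)=q(\tau)$. By Lemma 1(a), both solve (6), with $q^{\mathsf T}z\equiv0$ and $q^{\mathsf T}y\equiv1$. The distance from $y(t)$ to the span of $z(t)$ is therefore at least $1$. Hence

$$\|z(t)\wedge y(t)\|\ge\|z(t)\|,\qquad\|z(\tau)\wedge y(\tau)\|=\|z(\tau)\|.$$

Theorem 3 with $c=-q'$ now gives (7). Letting $t\to\infty$ yields $\lambda_\perp\le2\lambda_M+\frac43C\bar\kappa$. Under (8) this is negative, and Lemma 1(b) applies. The last claim follows from $\bar\kappa\le\alpha$. ∎

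### A.5. Proof of Theorem 4

By (11), it suffices to construct a suitable smooth $2\pi$-periodic matrix $\hat F$ with first row $e_2^{\mathsf T}$. We first take $n=4$. All periodic functions below have period $2\pi$.

*Step 1: A rank-one loop.* For $0<\delta<1$, consider the symmetric matrix

$$M_\delta:=\frac13\begin{bmatrix}1&1&-1\\1&1-\delta&1\\-1&1&1\end{bmatrix}.$$

Its eigenvalues are $\frac23$ and $\mu_\pm=\frac16\big(1-\delta\pm\sqrt{(1-\delta)^2+8}\big)$. The eigenvalue $\mu_+$ has the eigenvector $(1,3\mu_+,1)^{\mathsf T}$ and increases to $\frac23$ as $\delta\downarrow0$. Fix $\delta$ so that $\mu_+>\gamma$.

On the $j$th third of the period, let $a(t):=e_j\in\mathbb R^3$ and let $d^{\mathsf T}(t)$ be the $j$th row of $3M_\delta$. Then the mean of $ad^{\mathsf T}$ is $M_\delta$. Convolving with a sufficiently narrow nonnegative mollifier, we obtain smooth periodic $a,d$ with the following properties:

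- $a(t)$ has nonnegative entries with sum $1$, and $d(t)\in[-1,1]^3$;
- the mean $M$ of $ad^{\mathsf T}$ has simple real eigenvalues $\mu_1>\mu_2>\gamma$;
- $M$ has a left eigenvector $l$ for $\mu_2$ with positive entries.

Fix $k>1$ with $\gamma k<\mu_2$. For $\omega>0$, put

$$D:=\operatorname{diag}(0,0,0,-\omega),\qquad\hat a:=\begin{bmatrix}a\\-d^{\mathsf T}a\end{bmatrix},\qquad\hat d:=\begin{bmatrix}d\\1\end{bmatrix}.$$

The vectors $\hat a(t)$ and $\hat d(t)$ are nonzero and orthogonal. With $r=t-\tau\ge0$,

$$\hat d^{\mathsf T}(t)e^{Dr}\hat a(\tau)=(1-e^{-\omega r})\,d^{\mathsf T}(t)a(\tau)+e^{-\omega r}\big(d(t)-d(\tau)\big)^{\mathsf T}a(\tau).$$

The first term has modulus at most $1$, and the second at most $\max\|\dot d\|/\omega$. Fix $\omega$ so large that

$$|\hat d^{\mathsf T}(t)e^{D(t-\tau)}\hat a(\tau)|\le k\qquad(t\ge\tau). \tag{A.5}$$

*Step 2: Closing the loop with a small gain.* The monodromy matrix of $D+\varepsilon\hat a\hat d^{\mathsf T}$ is smooth in $\varepsilon$ and has the block form

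$$\begin{bmatrix}I_3+2\pi\varepsilon M+O(\varepsilon^2)&O(\varepsilon)\\O(\varepsilon)&e^{-2\pi\omega}+O(\varepsilon)\end{bmatrix}.$$

We seek a left eigenvector $(\tilde l^{\mathsf T},l_4)$ with eigenvalue $1+2\pi\varepsilon\mu$, for bounded $\mu$. The last column determines $l_4=O(\varepsilon)\|\tilde l\|$ as a linear function of $\tilde l$. After division by $2\pi\varepsilon$, the other columns give

$$\tilde l^{\mathsf T}\big(M-\mu I+O(\varepsilon)\big)=0,$$

with a remainder smooth in $(\mu,\varepsilon)$. Since $\mu_1,\mu_2$ are simple, the implicit function theorem gives real solutions $\mu=\mu_j+O(\varepsilon)$. For $j=2$, the eigenvector can be normalized to converge to $(l^{\mathsf T},0)$.

We thus obtain multipliers $e^{2\pi\lambda_j}$ with real $\lambda_j=\varepsilon\mu_j+O(\varepsilon^2)$, and a smooth periodic solution of

$$\dot\ell^{\mathsf T}=-\ell^{\mathsf T}\big(D-\lambda_2I+\varepsilon\hat a\hat d^{\mathsf T}\big) \tag{A.6}$$

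such that $\ell^{\mathsf T}\to(l^{\mathsf T},0)$ uniformly as $\varepsilon\to0$. Note that $l^{\mathsf T}a(t)$ is at least the smallest entry of $l$. We can therefore fix $\varepsilon>0$ such that

$$\lambda_1>\lambda_2>\gamma k\varepsilon,\qquad\beta(t):=\ell^{\mathsf T}(t)\hat a(t)>0\quad\text{for all }t.$$

*Step 3: A change of coordinates.* The planes $\{\hat a(t),\hat d(t)\}^\perp$ form an orientable bundle over the circle, so they have a smooth periodic basis. Let $Q(t)$ have the rows $\ell^{\mathsf T}$, $-\varepsilon\beta\hat d^{\mathsf T}$ and these two basis vectors, in this order. Its last three rows span $\hat a^\perp$, and $\beta>0$. Hence $Q$ is invertible and $Q\hat a=\beta e_1$. Define

$$F_0:=\dot QQ^{-1}+Q(D-\lambda_2I)Q^{-1}.$$

By (A.6), the first row of $F_0$ is $-\varepsilon\beta\hat d^{\mathsf T}Q^{-1}=e_2^{\mathsf T}$. The largest characteristic exponent of $F_0$ is $-\lambda_2$.

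Furthermore, $\varepsilon Q\hat a\hat d^{\mathsf T}Q^{-1}=-e_1e_2^{\mathsf T}$. The same periodic change of coordinates thus takes $D-\lambda_2I+\varepsilon\hat a\hat d^{\mathsf T}$ to $F_0-e_1e_2^{\mathsf T}$. The latter therefore has the exponent $\lambda_1-\lambda_2>0$.

The transition matrix of $F_0$ is

$$W_0(t,\tau)=e^{-\lambda_2(t-\tau)}Q(t)e^{D(t-\tau)}Q^{-1}(\tau).$$

Put $\zeta_0:=-\lambda_2+\dot\beta/\beta$, which has mean $-\lambda_2$. For $t\ge\tau$, all entries of $W_0$ are bounded in modulus by $C_0\exp(\int_\tau^t\zeta_0)$ for some constant $C_0$. For the $(2,1)$ entry, $Q^{-1}e_1=\hat a/\beta$ and (A.5) give the sharper bound

$$|e_2^{\mathsf T}W_0(t,\tau)e_1|\le k\varepsilon\,e^{-\lambda_2(t-\tau)}\frac{\beta(t)}{\beta(\tau)}=k\varepsilon\exp\Big(\int_\tau^t\zeta_0\Big).$$

*Step 4: Scaling.* For a positive integer $N$, let

$$S:=\operatorname{diag}(1,N,\sqrt N,\sqrt N),\qquad\hat F(t):=NSF_0(Nt)S^{-1},\qquad\zeta(t):=N\zeta_0(Nt).$$

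The first row of $\hat F$ is $e_2^{\mathsf T}$, and

$$\hat F(t)-e_1e_2^{\mathsf T}=NS\big(F_0(Nt)-e_1e_2^{\mathsf T}\big)S^{-1}.$$

For the corresponding gain, (11) and Lemma 1(a) give $\lambda_M=-N\lambda_2$ and $\lambda_\perp\ge N(\lambda_1-\lambda_2)>0$. The mean of $\zeta$ equals $\lambda_M$.

The transition matrix of $\hat F$ is $SW_0(Nt,N\tau)S^{-1}$. Conjugation by $S$ multiplies the $(2,1)$ entry by $N$ and every other entry by at most $\sqrt N$. Since $U$ is orthogonal, (5) holds with

$$C=k\varepsilon N+4C_0\sqrt N.$$

Because $\lambda_2>\gamma k\varepsilon$, we have $\lambda_M<-\gamma C$ for large $N$.

For $n>4$, append the diagonal block $\zeta(t)I_{n-4}$ to $\hat F$. As $C\ge1$, all these properties are preserved.

Finally, the closed loop is smooth near $\eta_*$, and the transverse multipliers are the eigenvalues of its linearized Poincaré map. One of them exceeds $1$, so the orbit is unstable. ∎

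### A.6. Proof of Proposition 2

Since $\lambda>\lambda_M$, the matrix

$$R(s):=\int_s^\infty e^{-2\lambda(t-s)}W^{\mathsf T}(t,s)W(t,s)\,dt$$

is well defined, periodic, positive definite and $\mathcal C^1$. It satisfies $R'+F^{\mathsf T}R+RF=2\lambda R-I$.

For any periodic $\mathcal C^1$ row vector $\sigma$ with $\sigma x_*'>0$, put $\hat\Gamma:=\sigma/(\sigma x_*')$. Form $\hat G$ from $\hat\Gamma$ and $K$ by the formulas of Sec. 2. The computation in Lemma 1(a) applies to $\hat G$, and the columns of $\hat G-F$ are multiples of $x_*'$.

First take $\sigma=x_*'^{\mathsf T}R$. A solution of $\dot z=\hat Gz$ with $\hat\Gamma z=0$ then satisfies $z^{\mathsf T}R(\hat G-F)z=0$. Hence

$$\tfrac d{dt}\big(z^{\mathsf T}Rz\big)=2\lambda\,z^{\mathsf T}Rz-\|z\|^2.$$

So all transverse exponents are smaller than $\lambda$. The multipliers of $\hat G$ consist of $1$ and the transverse multipliers, and they depend continuously on $\sigma$ in the $\mathcal C^1$-norm. The strict inequality therefore persists for a nearby $\mathcal C^\infty$ row $\sigma$, which we now fix.

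By the tubular neighbourhood theorem, $(s,z)\mapsto x_*(s)+z$ is a $\mathcal C^2$-diffeomorphism from a neighbourhood of the zero section of $\{(s,z):\sigma(s)z=0\}$ onto a neighbourhood of $\eta_*$. Let $\hat p$ be the $s$-component of its inverse. This is a projection operator. Differentiating $\sigma(\hat p(x))\big(x-x_*(\hat p(x))\big)=0$ on the orbit gives $D\hat p(x_*)=\hat\Gamma$. Lemma 1(b) completes the proof. ∎

### A.7. Proof of Proposition 3

We use the periodic Hautus test [15]. Consider a linear periodic system with continuous coefficients and monodromy matrix $\mathcal M$. Let $\mathcal R$ be the complex span of the states reachable from the origin over $[0,T]$. The system is stabilizable by a periodic gain if and only if

$$V_\varrho:=\operatorname{im}(\mathcal M-\varrho I)+\mathcal R$$

is the whole complexified state space for every $\varrho\in\mathbb C$ with $|\varrho|\ge1$. The gain can be taken smooth, since the multipliers depend continuously on it in $L^1$. The test also applies to (3), after choosing a periodic frame of the orientable bundle $q^\perp$.

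For the orthogonal projection, $b=q$ and $q'=\Omega Aq$. Write $w=\chi q+z$ with $q^{\mathsf T}z=0$. Then (4) is equivalent to

$$\dot\chi=q'^{\mathsf T}z,\qquad\dot z=(\Omega A-qq'^{\mathsf T})z+\Omega Bv. \tag{A.7}$$

Thus (3) is the quotient of (4) by its uncontrolled periodic solution $q$. Let $\mathcal M$ and $V_\varrho$ refer to (4), and put $q_0:=q(0)$. It follows that (3) is stabilizable if and only if $V_\varrho+\mathbb Cq_0=\mathbb C^n$ for all $|\varrho|\ge1$.

Since $\mathcal Mq_0=q_0$, we have $q_0\in V_\varrho$ whenever $\varrho\ne1$. Therefore (4) is stabilizable if and only if (3) is stabilizable and $q_0\in V_1$.

The inclusion $q_0\in V_1$ says that some real controlled solution of (4) satisfies $w(T)-w(0)=q_0$. By (A.7), this means that $z(T)=z(0)$ and $\int_0^Tq'^{\mathsf T}z\,dt=1$. After scaling, this is the second condition of the proposition. ∎
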